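# Hidden Ripples: A Computational Barrier for Additive Noise Models with Mixed Mechanisms and General Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise models (ANMs) make a causal graph identifiable from observational data. LoSAM sorts such models in time polynomial in the dimension and the sample size, and one would like the sample size to be polynomial too. We show that, under the learning with errors (LWE) assumption, no algorithm achieves both. We construct faithful, identifiable ANMs whose topological ordering is determined by polynomially many samples, yet on which every polynomial-time algorithm orients edges no better than a random sort. One family is linear, has four layers, and remains hard when nonparametric regression is free. A second family mixes linear and tanh terms, and all of its noise terms are far from Gaussian. For statistical query algorithms, we prove an unconditional lower bound of $\exp(\Omega(\sqrt d))$ on $d$ variables.

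## 1 Introduction

Most methods for learning an ANM first sort the variables and then prune edges. Sorting is usually done by alternating regressions with independence tests (Shimizu et al., 2011; Peters et al., 2014). For such a method to scale, both its runtime and the number of samples it needs must grow slowly with the dimension $d$.

Hiremath, Ghosal and Gan (2025) ask whether both goals can be met once linear and nonlinear mechanisms are mixed and the noise is general. Their algorithm, LoSAM, finds the roots first and uses only pairwise tests. It runs in time $O(d^3n^2)$ on $n$ samples. Its correctness is analyzed with infinite data, and a bound on $n$ is left for future work.

We show that this bound cannot be polynomial in the dimension, the regularity of the model and its inverse identifiability margin, although polynomially many samples contain the answer. The obstacle is not regression. Every mechanism we use can be fitted by least squares on $2d$ known features.

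| Mechanisms | Noise | Polynomially many samples suffice | Also in polynomial time |
|---|---|---|---|
| Linear | Equal variances† | Yes | Yes (Chen et al., 2019) |
| Linear | Kurtosis far from Gaussian† | Yes | Yes, by ICA (Frieze et al., 1996) |
| Linear | General | Yes | **No (Theorem 4.2)** |
| Linear and tanh terms | Kurtosis far from Gaussian | Yes | **No (Theorem 4.2)** |

*Table 1: Relaxing either the noise or the mechanisms of the linear non-Gaussian model creates a computational barrier, assuming LWE. †Under bounds on conditioning, moments and edge strengths.*

**Contributions.**

- **Root Hiding:** We build a model in which every wrong ordering is $\Omega(d^{-3})$-far from the data (Lemma 3.4), while each piece of evidence for the right one is spread over many variables (Lemma 3.3).
- **Computational Lower Bound:** Under LWE, no polynomial-time algorithm orients noticeably more than half of the edges correctly, or names a root more often than a blind guess (Theorem 4.2). Guessing attains both bounds.
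- **Unconditional Lower Bound:** Statistical query algorithms need $\exp(\Omega(\sqrt d))$ queries or inverse precision (Theorem 4.3).

### 1.1 Related Works

Chickering et al. (2004) prove that large-sample Bayesian network learning is NP-hard. Their distributions are discrete and carry no additive noise promise. On the positive side, Gao et al. (2020) sort nonparametric models under a condition on residual variances. Hoyer et al. (2008) characterize what is identifiable in linear models with both Gaussian and non-Gaussian noise. For independent component analysis (ICA), Auddy and Yuan (2023) find a gap between $d$ and $d^2$ samples for low-degree algorithms. We know of no published superpolynomial gap for identifiable linear causal models.

The closest work hides periodic non-Gaussian directions inside a Gaussian. This is hard to detect by statistical queries (Diakonikolas et al., 2017) and under lattice assumptions (Bruna et al., 2021; Gupte et al., 2022). We borrow this idea, together with the smoothing of LWE samples and the use of rejection sampling.

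In those works the hidden directions are chosen freely. In a linear causal model they are regression residuals, so they are fixed by the covariance matrix and the ordering. The residuals near either end of the ordering can be found by enumeration, and yet every wrong ordering must be refutable. Our construction reconciles these demands with $d/2$ hidden directions that all depend on one secret relabeling of the vertices.

## 2 Problem Setup

An ANM on a DAG $G$ has equations $x_v=f_v(\mathrm{Pa}(x_v))+\varepsilon_v$ with independent noise terms. A vertex set is *ancestral* if it contains the parents of its members. We write $P_T$ for a marginal and $\mathrm{TV}$ for total variation distance. As in Hiremath et al., $A_{top}$ is the fraction of edges of $G$ that an ordering orients correctly.

**Definition 2.1 (Margin).** A law $P$ has *margin* $\delta$ for $G$ if the following holds for every ancestral $T$ and every $v\in T$ with a child in $T$. If $P'$ is any law on $\mathbb R^T$ under which $x_v$ is a function of $x_{T\setminus v}$ plus independent noise, then $\mathrm{TV}(P_T,P')\ge\delta$.

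The competing function and noise are arbitrary, so every residual of a non-leaf is $\delta$-dependent on the other variables. Given population regressions and an oracle that detects such joint dependence, RESIT (Peters et al., 2014) sorts the model with $O(d^2)$ calls.

**Definition 2.2 (Model Class).** $\mathcal C(M)$ consists of the ANMs on $d\le M$ vertices such that:

1. $f_v=\sum_{u\in \mathrm{Pa}(v)}(\beta_{vu}x_u+\beta'_{vu}\tanh x_u)$, with all coefficients in $[-M,M]$;
2. all variables and noise terms have second moment at most $M$;
3. each noise density, as a function, has variation at most $M$;
4. the margin is at least $1/M$.

**Proposition 2.3 (Few Samples Suffice).** *Some estimator returns a topological ordering of every model in $\mathcal C(M)$, with probability $0.99$, from $O(M^8)$ samples.*

The proof (Appendix B.1) is a standard exhaustive search.

**Assumptions.** Our hard models also satisfy the assumptions of LoSAM: full observation, acyclicity, faithfulness, and the identifiability condition of Peters et al. (2014), which is recalled in Appendix B.2. Theorem 4.2 rests on the following hardness assumption. *Negligible* means smaller than every inverse polynomial.

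**Assumption 2.4 (Binary-Secret LWE).** There are a modulus $2k+1\le q\le k^{O(1)}$ and a symmetric law for an integer error $e$, both efficiently computable from $k$, such that $\mathbb E\cos(2\pi e/q)\ge 1/2$ and the following holds. For uniform $s\in\{\pm1\}^k$, no polynomial-time algorithm has non-negligible advantage in distinguishing independent samples
$$(a,\ \langle a,s\rangle+e \bmod q),\qquad a \text{ uniform in }\mathbb Z_q^k,$$
from uniform samples.

With discrete Gaussian errors, this follows from standard LWE (Micciancio, 2018). It therefore follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev, 2009). Algorithms read polynomially many bits of each real number. Our reduction is run to polynomially many bits, and we suppress the exponentially small rounding errors.

**Outline.** Section 3 constructs the models. Section 4 simulates their data from LWE samples and states the lower bounds.

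## 3 Root Hiding

Let $m$ be a large power of $4$ and let $d=4m$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric, its entries are $\pm m^{-1/2}$, and $H^2=I$. Put
$$\gamma=\frac1{20m},\qquad \omega=m^2 .$$

**Definition 3.1 (Ripple Model).** The variables form four layers $x^{(1)},\dots,x^{(4)}\in\mathbb R^m$:
$$
\begin{aligned}
x^{(1)}&=R^{(1)},\\
x^{(2)}&=\tfrac12\big(Hx^{(1)}+R^{(2)}\big),\\
x^{(3)}&=\tfrac13\big(x^{(1)}+Hx^{(2)}+R^{(3)}\big),\\
x^{(4)}&=\tfrac14\big(Hx^{(1)}+x^{(2)}+Hx^{(3)}+R^{(4)}\big).
\end{aligned}
$$
The $R^{(t)}_i$ are independent. For $t=1,4$ they have the $N(0,t(t+1))$ density. For $t=2,3$ that density is multiplied by the *ripple* $1+\gamma\sin(\omega y)$, which preserves its integral. We call the graph $G$ and the law $P$, and we write $Q$ for the Gaussian law obtained when $\gamma=0$.

We regard each $R^{(t)}_i$ as a linear function of $x$.

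**Relabel the Vertices.** For $\sigma\in\{\pm1\}^m$, let $S_\sigma$ exchange $x_i^{(1)}$ with $x_i^{(3)}$, and $x_i^{(2)}$ with $x_i^{(4)}$, at every $i$ with $\sigma_i=-1$. Let $J$ exchange layer $t$ with layer $5-t$. These involutions commute. A *relabeling* is a map $g=J^\rho S_\sigma$ with $\rho\in\{0,1\}$. A subscript $g$ denotes a relabeled law or graph, and a subscript $\sigma$ means $g=S_\sigma$.

**Lemma 3.2 (Symmetry).** *Under $Q$,*
$$\mathrm{Cov}(x^{(r)},x^{(t)})=(1+\mathbf 1_{r=t})H^{r+t},$$
*and the covariance matrix has eigenvalues $1$ and $5$. Every relabeling preserves $Q$ and the skeleton of $G$. For uniform $g$, each edge of $G_g$ has either direction with probability $1/2$, and each vertex is a root with probability $1/4$.*

Lemma 3.2 (proof in Appendix A.1) implies that all information about $g$ lies in the ripples.

**Expand the Ripples.** Let $j$ range over the $2m$ vertices of layers 2 and 3. For $\kappa=(\kappa^{(2)},\kappa^{(3)})\in\{0,\pm1\}^{2m}$ with $|\kappa|$ nonzero entries, define
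$$c_\kappa=(\gamma/2)^{|\kappa|},\qquad \Theta_\kappa(x)=\sum_j\kappa_j\big(\omega R_j(x)-\pi/2\big).$$
The classical expansion of a Riesz product gives
$$\frac{dP}{dQ}=\prod_j\big(1+\gamma\sin\omega R_j\big)=1+\sum_{\kappa\ne0}c_\kappa\cos\Theta_\kappa. \tag{1}$$

**Lemma 3.3 (Spread).**

1. *$\sum_{\kappa\neq0}c_\kappa\le 1/8$, and $\sum_{|\kappa|>h}c_\kappa\le10^{-h}$ for every integer $h\ge1$.*
2. *The coefficient of every variable in $\Theta_\kappa$ lies in $m^{3/2}\mathbb Z$.*
3. *For $\kappa\ne0$ there are an affine function $\Theta^0_\kappa$ and linear functions $W_{\kappa,i}$, not depending on $\sigma$, with*
$$\Theta_\kappa(S_\sigma x)=\Theta_\kappa^0(x)+\sum_{i=1}^m\sigma_iW_{\kappa,i}(x).$$
*The $W_{\kappa,i}$ are independent under $Q$. At least $m/|\kappa|-|\kappa|$ of them are nonzero, and each nonzero one has variance at least $m^3/2$.*

The proof (Appendix A.2) uses the uncertainty principle of Donoho and Stark (1989): a vector and its Hadamard transform cannot both be very sparse. Each term of (1) therefore either has tiny weight or depends on many signs of $\sigma$.

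**Add Non-Gaussianity.** Let $\tilde P$ be the law of $x+2\pi m\,\xi$, where $x\sim P$ and $\xi$ is an independent uniform vector of signs. The map $y\mapsto y-2\pi m\tanh y$ removes the added signs with exponentially small error. Thus $\tilde P$ is almost exactly an ANM with linear and tanh terms and bimodal noise.

**Lemma 3.4 (Margin).** *Both $P$ and $\tilde P$ have margin at least $1/(3000m^3)$ for $G$.*

The proof (Appendix A.3) compares two frequencies. At low frequency, any additive noise fit of a non-leaf must agree with the Gaussian regression. At frequency $\omega$, such a fit erases a ripple that is present in the data.

A tiny perturbation now supplies the remaining assumptions (proof in Appendix B.2).

**Proposition 3.5 (Hard Models).** *There are ANMs $P^{\rm lin},P^{\rm mix}\in\mathcal C(50d^3)$ with graph $G$, within total variation $e^{-m}$ of $P$ and $\tilde P$ respectively. Both are faithful and satisfy the identifiability condition of Peters et al. Moreover:*

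1. *All mechanisms of $P^{\rm lin}$ are linear. For every $v$ and every set $S\not\ni v$, the regression function $\mathbb E_{P^{\rm lin}}[x_v\mid x_S]$ is within $e^{-m/3}$ of $\mathbb E_Q[x_v\mid x_S]$ in $L^1(P^{\rm lin})$.*
2. *Every noise term of $P^{\rm mix}$ has excess kurtosis at most $-1$.*

## 4 Sample Simulation

One observation from $P_\sigma$ carries $2m$ ripples that share both their variables and their secret. They cannot be treated as independent LWE equations. We instead read (1) as a *mixture*, each component of which carries a single cosine. Each attempt to sample a component then uses just one LWE equation.

Set $k=\lfloor m^{1/3}\rfloor$, take $q$ and $e$ from Assumption 2.4, and put
$$\mu=\Big(1-\frac1{q-1}\Big)^k\,\mathbb E\cos\frac{2\pi e}q\ \ge\ \frac14 .$$
Let $F(\theta)=\sum_{|j|\le q-2}\big(1-\frac{|j|}{q-1}\big)e^{\mathrm ij\theta}$ be the Fejér kernel. It is a probability density relative to the uniform law on the circle.

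> **Algorithm 1: Ripple Sampler**
>
> **Input:** a stream of pairs $(a,b)\in\mathbb Z_q^k\times\mathbb Z_q$, a set $I\subset[m]$ with $|I|\le2$, and $n$.
>
> **Initialize:** draw uniform signs $\tau\in\{\pm1\}^m$ and a uniform map $\iota:[m]\setminus I\to[k]$. Output $\tau_I$. Then run the two stages $n$ times.
>
> **Stage 1: Choose a Component**
> 1. Choose $\kappa\ne0$ with probability $c_\kappa/\mu$. With the remaining probability, output a draw from $Q$ and end this run.
> 2. Put $U_l=\sum_{\iota(i)=l}\tau_iW_{\kappa,i}$ for $l\in[k]$, and $\Theta^1=\Theta_\kappa^0+\sum_{i\in I}\tau_iW_{\kappa,i}$. If some $U_l$ is zero, output a draw from $Q$ and end this run.
>
> **Stage 2: Embed an Equation**
>
> 3. Read a fresh pair $(a,b)$. For each $l$, let $\theta_l$ be $2\pi a_l/q$ plus an independent draw from $F$.
> 4. Draw $x$ from $Q$ conditioned on $U(x)\equiv\theta\pmod{2\pi}$.
> 5. Output $x$ with probability $\frac12\big(1+\cos(2\pi b/q+\Theta^1(x))\big)$. Otherwise return to step 3. After $k$ rejections, output a draw from $Q$.

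The set $I$ lets the reduction know two signs of the relabeling, and hence the direction of one edge.

**Proposition 4.1 (Correctness of Ripple Sampler).** *Algorithm 1 runs in time polynomial in $m$ and $n$. Up to total variation $ne^{-\Omega(k)}$, its output is distributed as follows.*

- *On LWE input, it is $\sigma_I$ together with $n$ independent samples from $P_\sigma$, where $\sigma$ is uniform.*
- *On uniform input, it is uniform signs together with $n$ samples from $Q$, all independent.*

The proof is in Appendix B.3.

### 4.1 Theoretical Guarantees

Let $P^*$ be either $P^{\rm lin}$ or $P^{\rm mix}$, and let $g$ be a uniform relabeling. Both theorems are proved in Appendix C.

**Theorem 4.2 (Hardness of Sorting).** *Under Assumption 2.4, every algorithm that runs in time polynomial in $d$ on samples from $P^*_g$ and returns an ordering has*
$$\mathbb E\,A_{top}\le \tfrac12+\mathrm{negl}(d).$$
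*If it returns one vertex instead, that vertex is a root with probability at most $\frac14+\mathrm{negl}(d)$.*

*These bounds persist if the algorithm knows the skeleton. For $P^{\rm lin}$, they also persist given an oracle that returns any population regression function up to $L^1$ error $e^{-d/12}$.*

In particular, no algorithm sorts $\mathcal C(M)$ with probability $2/3$ in time polynomial in $M$. Any method whose runtime is polynomial in $d$ and $n$, including LoSAM, therefore needs superpolynomially many samples on a class where $O(M^8)$ suffice.

A *statistical query* is a function $\psi:\mathbb R^d\to[-1,1]$, answered by its expectation up to an adversarial error called the tolerance. It may involve all variables and need not be efficiently computable.

**Theorem 4.3 (Unconditional Hardness).** *There is a constant $c>0$ with the following property. Every adaptive algorithm making at most $e^{c\sqrt d}$ statistical queries to $P_g^*$, with tolerance $e^{-c\sqrt d}$, has*
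$$\mathbb E\,A_{top}\le\tfrac12+e^{-c\sqrt d}$$
*for some valid choice of answers.*

**Discussion.** These results do not contradict the consistency or runtime statements for LoSAM. They show that a polynomial sample bound for it must use an assumption that is statistically unnecessary. Smaller covariate sets and better regression estimators cannot replace such an assumption, and neither can a different polynomial-time independence statistic. Strong non-Gaussianity is enough for linear mechanisms, but not once tanh terms are allowed. Whether strong faithfulness is enough for all of $\mathcal C(M)$ remains open.

# APPENDIX

Throughout, $m$ is sufficiently large, and $\epsilon$ denotes a quantity of size $e^{-\Omega(m)}$ that may change between occurrences.

## A LEMMA PROOFS

### A.1 Proof of Lemma 3.2

Put $y^{(t)}=H^{t-1}x^{(t)}$. Then
$$H^{t-1}R^{(t)}=ty^{(t)}-\sum_{r<t}y^{(r)}.$$
Under $Q$ these four vectors are independent, with laws $N(0,t(t+1)I)$.

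The same is true if $y^{(t)}=Z_0+Z_t$ for independent standard Gaussian vectors $Z_0,\dots,Z_4$. Indeed, the right side is then $Z_0+tZ_t-\sum_{1\le r<t}Z_r$, which has covariance $t(t+1)I$ and is uncorrelated with every earlier $y^{(r)}$. This identifies the law of $y$, and the covariance formula and eigenvalues follow.

The formula is unchanged by $t\mapsto5-t$. It also shows that $x_i^{(1)}$ and $x_i^{(3)}$ have equal variances and equal covariances with every other variable. The same holds for $x_i^{(2)}$ and $x_i^{(4)}$. Hence every relabeling preserves $Q$.

Two distinct vertices are adjacent exactly when their layers have different parity or their indices agree. Relabelings preserve this relation. Edges point towards the higher layer, so changing $\rho$ reverses all of them. Finally, the four values of $(\rho,\sigma_i)$ place a vertex of index $i$ in the four different layers. ∎

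### A.2 Proof of Lemma 3.3

The terms with $|\kappa|=j$ have total weight $\binom{2m}j\gamma^j\le10^{-j}$, which gives part 1. Since $\sqrt m$ is an integer, all coefficients of every $R_j$ lie in $m^{-1/2}\mathbb Z$, which gives part 2.

For part 3, we have
$$R^{(2)}=2x^{(2)}-Hx^{(1)},\qquad R^{(3)}=3x^{(3)}-x^{(1)}-Hx^{(2)}.$$
Write $D=x^{(1)}-x^{(3)}$ and $D'=x^{(2)}-x^{(4)}$. The map $S_\sigma$ fixes the corresponding sums and multiplies $D_i$ and $D_i'$ by $\sigma_i$. So the decomposition holds with
$$W_{\kappa,i}=\frac\omega2(A_iD_i+B_iD_i'),\qquad A=-H\kappa^{(2)}-4\kappa^{(3)},\qquad B=2\kappa^{(2)}-H\kappa^{(3)}.$$
By Lemma 3.2, the coordinates of $D$ and $D'$ are independent $N(0,2)$ variables under $Q$. Thus the $W_{\kappa,i}$ are independent. Their variances $\omega^2(A_i^2+B_i^2)/2$ are either zero or at least $m^3/2$.

If $u\in\{0,\pm1\}^m$ has $j\ge1$ nonzero entries, then $\|Hu\|_2^2=j$ and $\|Hu\|_\infty^2\le j^2/m$. So $Hu$ has at least $m/j$ nonzero entries. If $\kappa^{(2)}\ne0$, it follows that $A$ has at least $m/|\kappa|-|\kappa|$ nonzero entries. Otherwise $B=-H\kappa^{(3)}$ has at least $m/|\kappa|$. ∎

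### A.3 Proof of Lemma 3.4

Fix $T$ and $v$ as in Definition 2.1, and put $z=x_{T\setminus v}$. Let $\xi$ be independent uniform signs indexed by $T\setminus v$, and consider the triple $(e^{\mathrm ix_v},z,\xi)$ under $P$.

Let $P'$ be any law of such a triple whose first coordinate is a unit-modulus function of $(z,\xi)$ times an independent unit-modulus variable. We show that the distance $\Delta$ between the two laws satisfies
$$\Delta\ge \frac1{2800m^3}-\epsilon. \tag{2}$$

This proves the claim for $P$, since any additive noise law induces such a $P'$. For $\tilde P$, apply the map
$$(\tilde x_v,\tilde z)\mapsto\big(e^{\mathrm i\tilde x_v},\ \tilde z-2\pi m\operatorname{sign}\tilde z,\ \operatorname{sign}\tilde z\big).$$
It sends $\tilde P_T$ to within $\epsilon$ of the law of the triple, because $dP/dQ\le2$ and $Q$ has Gaussian tails. It is injective in $\tilde z$, so it sends every additive noise law to some $P'$.

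Let $r=x_v-\mathbb E_Q[x_v\mid z]$. Under $Q$ it is independent of $z$, and its variance $V$ lies in $[1,2]$ by Lemma 3.2. Put $\lambda=e^{-V/2}\geq 1/e$. Under $P'$ we can write
$$e^{\mathrm ir}=\zeta(z,\xi)\,E,$$
where $|\zeta|=|E|=1$ and $E$ is independent of $(z,\xi)$. After moving a constant phase into $\zeta$, we may assume that $a=\mathbb E E\ge0$.

**Step 1: $\zeta$ is close to 1.** The density $dP_T/dQ_T$ is given by (1), with $\kappa$ restricted to $T$. Each $\Theta_\kappa$ equals $br$ plus a function of $z$, where $b\in m^{3/2}\mathbb Z$. The expectation $\mathbb E_Q[e^{\pm\mathrm ibr}(e^{\mathrm ir}-\lambda)]$ is zero if $b=0$, and has modulus at most $\epsilon$ otherwise. Hence, for every $|\psi(z,\xi)|\le1$,
$$\big|\mathbb E_P[\psi\,(e^{\mathrm ir}-\lambda)]\big|\le\epsilon .$$
The function $\psi\,(e^{\mathrm ir}-a\zeta)$ is bounded by $2$ and has mean zero under $P'$. Its mean under $P$ therefore has modulus at most $4\Delta$. Subtracting and optimizing over $\psi$ gives $\mathbb E_P|\lambda-a\zeta|\le4\Delta+\epsilon$. Since
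$$\lambda|1-\zeta|\le|\lambda-a\zeta|+|a-\lambda|\le2|\lambda-a\zeta|,$$
we obtain
$$\mathbb E_P|1-\zeta|\le22\Delta+\epsilon. \tag{3}$$

**Step 2: Choose a ripple.** If $v$ is in layer 2 or 3, let $j_0=v$. Otherwise $v$ is in layer 1. The ancestral set $T$ then contains a non-root, and hence a vertex $j_0$ of layer 2, which is a child of $v$.

Let $\alpha_j$ be the coefficient of $x_v$ in $R_j$, and let $V_j\le20$ be the variance of $R_j$ under $Q$. Differentiating the log-density of $Q_T$ in $x_v$ gives
$$r=V\sum_{j\in T}\frac{\alpha_jR_j}{V_j}.$$
Comparing coefficients of $x_v$ shows that the weights $w_j=V\alpha_j^2/V_j$ sum to $1$. The vertex $v$ and each of its children in $T$ have weight at least $1/(20m)$. Therefore
$$\frac1{20m}\le w_{j_0}\le1-\frac1{20m}.$$

Let $L=R_{j_0}-\alpha_{j_0}r$. This is a function of $z$ alone. It also equals $(1-w_{j_0})R_{j_0}$ plus a linear combination of the other noise terms. Under $P$, the characteristic function of $R_{j_0}$ is
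$$e^{-V_{j_0}t^2/2}+\frac{\gamma}{2\mathrm i}\Big(e^{-V_{j_0}(t+\omega)^2/2}-e^{-V_{j_0}(t-\omega)^2/2}\Big).$$
The frequency $(1-w_{j_0})\omega$ is at distance at least $m/20$ from $0$ and from $\pm\omega$. By independence of the noise terms,
$$|\mathbb E_Pe^{\mathrm i\omega L}|\le\epsilon,\qquad |\mathbb E_Pe^{\mathrm i\omega R_{j_0}}|\ge\gamma/2-\epsilon. \tag{4}$$

**Step 3: Compare.** The number $K=\omega\alpha_{j_0}$ is an integer with $|K|\le3m^2$. So $e^{\mathrm i\omega R_{j_0}}=(e^{\mathrm ir})^Ke^{\mathrm i\omega L}$ is a function of the triple. Using (3), (4) and the independence of $E$,
$$
\begin{aligned}
\gamma/2-\epsilon
&\le2\Delta+\big|\mathbb E_{P'}[E^K\zeta^Ke^{\mathrm i\omega L}]\big|\\
&\le4\Delta+\big|\mathbb E_P[\zeta^Ke^{\mathrm i\omega L}]\big|\\
&\le4\Delta+|K|\,\mathbb E_P|1-\zeta|+\epsilon\ \le\ 70m^2\Delta+\epsilon .
\end{aligned}
$$
Since $\gamma/2=1/(40m)$, this proves (2). ∎

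## B PROPOSITION PROOFS

We use one elementary bound. Suppose two ANMs, with laws $P_1$ and $P_2$, share a topological ordering, and the noise densities of the first have variation at most $M$. Shifting such a density by $t$ moves it by at most $M|t|$ in total variation. Coupling the vertices in order gives
$$\mathrm{TV}(P_1,P_2)\le\sum_v\Big(\mathrm{TV}(\varepsilon_{1,v},\varepsilon_{2,v})+\mathbb E_{P_1}\min\{1,M|f_{1,v}-f_{2,v}|\}\Big). \tag{5}$$

### B.1 Proof of Proposition 2.3

Take a model in $\mathcal C(M)$, with law $P_1$ and graph $G_1$. First we show that any ANM $P_2$ with $\mathrm{TV}(P_1,P_2)<1/M$ has only orderings that are valid for $G_1$.

Suppose that an ordering of $P_2$ is invalid for $G_1$. Let $T$ be its longest prefix whose last vertex $v$ has a $G_1$-child in $T$. By maximality, $T$ is ancestral in $G_1$. Under $P_2$, the variable $x_v$ is a function of $x_{T\setminus v}$ plus independent noise. This contradicts the margin.

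Next we discretize, using a small constant $c$. Round all coefficients to multiples of $cM^{-5}$. Replace each noise density by a histogram on $|y|\le M^{3/2}/c$, with bins of width $cM^{-3}$ and masses on a sufficiently fine inverse-polynomial grid. Chebyshev's inequality and the variation bound show that each noise law moves by $O(cM^{-2})$.

By (5), every member of $\mathcal C(M)$ is then within $1/(8M)$ of a member of a finite family $\mathcal N$ of ordered ANMs. Counting orderings, coefficients and histograms gives $\log|\mathcal N|=O(M^{11/2}\log M)$.

With $O(\eta^{-2}\log|\mathcal N|)$ samples, the minimum distance estimator selects, with probability $0.99$, a member within $3\min_{P_2\in\mathcal N}\mathrm{TV}(P_1,P_2)+\eta$ of $P_1$ (Devroye and Lugosi, 2001, Chapter 6). Take $\eta=1/(8M)$ and return the ordering of the selected model. ∎

### B.2 Proof of Proposition 3.5

**Construction.** Write the ripple model as $x_v=\sum_u\beta_{vu}x_u+\varepsilon_v$. For $P^{\rm lin}$, multiply the noise densities of layers 1 and 4 by $1+\eta\sin(y/\eta)$, where $\eta=e^{-2m}$. For $P^{\rm mix}$, start from
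$$\tilde x_v=\sum_u\beta_{vu}\big(\tilde x_u-2\pi m\tanh\tilde x_u\big)+(\varepsilon_v+2\pi m\,\xi_v).$$

With sign in place of tanh, these equations give $\tilde x=x+2\pi m\xi$ whenever $\|x\|_\infty\le\pi m$. That event fails with probability $e^{-\Omega(m^2)}$. On it, tanh and sign differ by at most $2e^{-2\pi m}$ at every $\tilde x_u$. All noise densities have variation $O(m)$. By (5), the two models are therefore within $e^{-m}/2$ of $P$ and $\tilde P$.

A linear Gaussian model with given noise variances is faithful for almost every choice of edge coefficients (Spirtes et al., 2000, Theorem 3.2, after rescaling the variables). In both models, perturb the linear coefficients so that the Gaussian model $Q'$, with these coefficients and the noise variances of $Q$, is faithful. By (5), we can make the perturbation cost less than $e^{-m}/2$.

The coefficients are $O(m)$ and the second moments are $O(m^2)$. By Lemma 3.4, the margin is at least $1/(3000m^3)-e^{-m}\geq 1/(50d^3)$. So both models lie in $\mathcal C(50d^3)$. The excess kurtosis of $\varepsilon_v+2\pi m\xi_v$ tends to $-2$, which proves part 2.

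**Faithfulness.** Fix $m$. For either model, the log-density differs from that of $Q'$ by $O(1+\|x\|)$. This property passes to every marginal. Indeed, a marginal density ratio is a conditional expectation of the full ratio under $Q'$, which is bounded above by Gaussian exponential moments and below by Jensen's inequality. All marginal densities are positive and smooth.

Suppose that $x_u\perp x_v\mid x_S$, and let $p$ be the density of $(x_u,x_v,x_S)$. Then, for every $t$,
$$0=\log\frac{p(t,t,0)\,p(0,0,0)}{p(t,0,0)\,p(0,t,0)}=-\Omega_{uv}t^2+O(1+|t|),$$
where $\Omega$ is the precision matrix of the corresponding marginal of $Q'$. Thus $\Omega_{uv}=0$, and the same independence holds under $Q'$. Since $Q'$ is faithful, $S$ d-separates $u$ and $v$.

**Identifiability.** Take an edge $u\to v$ and a set $S$ of non-descendants of $v$ that contains its other parents but not $u$. Fix $x_S$. Let $f(x)$ be the mechanism as a function of $x_u=x$, let $\ell(x)$ be the conditional log-density of $x_u$, and let $\nu(y)$ be the log-density of the noise of $v$. The condition of Peters et al. (2014) requires that, for some $x_S$, the equation
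$$\ell'''=\frac{\nu'''}{\nu''}f'\,(\nu'f''-\ell'')+\frac{\ell''f''}{f'}-2\nu''f''f'+\nu'f'''-\frac{\nu'(f'')^2}{f'} \tag{6}$$
fails at some $(x,y)$ with $f'(x)\nu''(y)\neq0$.

In our models $\nu$ is analytic. It is not concave, because of the ripple in $P^{\rm lin}$ and the bimodality in $P^{\rm mix}$. It decays quadratically, so it is not convex on any half-line. Hence $\nu''$ has two consecutive zeros $y_1<y_2$, and $\nu'(y_1)\ne\nu'(y_2)$.

Suppose that (6) holds wherever it is defined, and fix $x$ with $f'(x)\ne0$. As $y\to y_i$, the ratio $\nu'''/\nu''$ diverges, while the other terms stay bounded. So $\nu'(y_i)f''(x)=\ell''(x)$ for $i=1,2$, which forces $\ell''(x)=0$. As $f'$ has finitely many zeros, $\ell$ is affine. This is impossible for a log-density on $\mathbb R$.

**Regressions.** Let $r=x_v-\mathbb E_Q[x_v\mid x_S]$, and let $|\psi(x_S)|\le1$. Expand $\mathbb E_P[\psi r]$ by (1). The constant term vanishes, as does every term in which $\Theta_\kappa$ depends only on $x_S$.

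In any other term, $\Theta_\kappa$ has a coefficient of size at least $m^{3/2}$ outside $S$. The covariance matrix of $Q$ is at least $I$, so the conditional variance $V$ of $\Theta_\kappa$ given $x_S$ is at least $m^3$. Gaussian integration by parts gives
$$\big|\mathbb E_Q[re^{\mathrm i\Theta_\kappa}\mid x_S]\big|\le\sqrt{2V}e^{-V/2}.$$
Hence $|\mathbb E_P[\psi r]|\le e^{-m}$.

The coefficient vector of $r$ has norm at most $\sqrt2$. By Cauchy–Schwarz, replacing $P$ by $P^{\rm lin}$ changes this expectation by at most $m^{O(1)}e^{-m/2}$. Taking the supremum over $\psi$ proves part 1. ∎

### B.3 Proof of Proposition 4.1

**Runtime.** The probabilities in step 1 sum to at most $1/2$. To sample $\kappa$, choose its size and then a uniform support and signs. The $U_l$ are independent Gaussians under $Q$. Step 4 therefore consists of $k$ one-dimensional discrete Gaussian draws, followed by Gaussian conditioning on linear equations.

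**Smoothing.** The joint density of $(a_l,\theta_l)$ is $q^{-1}F(\theta_l-2\pi a_l/q)$. Summing over $a_l$ keeps only the frequencies of $F$ that are divisible by $q$, so $\theta_l$ is uniform. Summing against $e^{\pm2\pi\mathrm ia_l/q}$ keeps only the frequency $\pm1$, so
$$\mathbb E\big[e^{\pm2\pi\mathrm ia_l/q}\mid\theta_l\big]=\Big(1-\frac1{q-1}\Big)e^{\pm\mathrm i\theta_l}.$$
For fixed $s$, it follows that
$$\mathbb E\big[e^{2\pi\mathrm ib/q}\mid\theta\big]=\begin{cases}\mu\, e^{\mathrm i\langle s,\theta\rangle}&\text{on LWE input},\\ 0&\text{on uniform input.}\end{cases} \tag{7}$$

**The relabeling.** Put $\sigma_i=\tau_is_{\iota(i)}$ for $i\notin I$, and $\sigma_I=\tau_I$. Then $\sigma$ is uniform, and Lemma 3.3 gives
$$\Theta_\kappa(S_\sigma x)=\Theta^1(x)+\langle s,U(x)\rangle. \tag{8}$$

Call $\kappa$ *bad* if some $U_l$ is zero. If $|\kappa|\le k$, then at least $k^2-k-2$ indices outside $I$ have $W_{\kappa,i}\ne0$, because $m\ge k^3$. Averaging over $\iota$, a run therefore chooses a bad $\kappa$ with probability at most
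$$4\cdot10^{-k}+k(1-1/k)^{k^2-k-2}=e^{-\Omega(k)}. \tag{9}$$

**One good component.** Fix $(s,\tau,\iota)$ and a $\kappa$ that is not bad. Each $U_l$ has variance at least $m^3/2$. By its Fourier series, $U_l\bmod2\pi$ is within $\epsilon$ of uniform under $Q$. Since $\theta$ is uniform, the proposal in step 4 has law within $\epsilon$ of $Q$.

The proposal $x$ determines $\theta$, and it is independent of $b$ given $\theta$. By (7) and (8), on LWE input it is accepted with conditional probability
$$\tfrac12\big(1+\mu\cos\Theta_\kappa(S_\sigma x)\big).$$
The mean of this under $Q$ is $\frac12\pm\epsilon$, since $\Theta_\kappa$ has variance at least $m^3$. Thus Stage 2 produces a law within $e^{-\Omega(k)}$ of the measure
$$\big(1+\mu\cos\Theta_\kappa(S_\sigma x)\big)\,Q(dx).$$

**The mixture.** Weight these measures by $c_\kappa/\mu$ and give the remaining weight to $Q$. By (1) and the invariance of $Q$, the result is exactly $P_\sigma$. Bad components contribute an error of at most a constant times their total weight. Given $(s,\tau,\iota)$, the runs are independent. Summing their errors and averaging by (9) proves the first claim.

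On uniform input, (7) makes the acceptance probability $1/2$ at every $x$. Each output then has law within $\epsilon$ of $Q$, whatever the values of $\tau$ and $\iota$. This proves the second claim. ∎

## C THEOREM PROOFS

### C.1 Proof of Theorem 4.2

Suppose a sorting algorithm uses $n=d^{O(1)}$ samples. We build an LWE distinguisher as follows.

1. Choose a uniform edge of the skeleton, and let $I$ be the set of indices of its endpoints.
2. Run Algorithm 1, choose a uniform bit $\rho$, and apply $J^\rho$ to the samples. For $P^{\rm mix}$, also add an independent vector $2\pi m\xi$ to each sample.
3. Run the sorting algorithm. Accept if its ordering agrees with the direction of the chosen edge that is determined by $(\tau_I,\rho)$.

On LWE input, Propositions 3.5 and 4.1 show that the acceptance probability is $\mathbb EA_{top}$, up to a negligible error. On uniform input, the samples are independent of $(\tau_I,\rho)$ up to a negligible error, since $J$ preserves $Q$. The acceptance probability is then $\frac12\pm\mathrm{negl}(d)$ by Lemma 3.2. As $d=O(k^3)$, Assumption 2.4 makes the difference negligible.

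For root finding, choose a uniform vertex in place of an edge. Accept if the algorithm names this vertex and $(\tau_I,\rho)$ makes it a root. Up to negligible errors, the two acceptance probabilities are $1/d$ times the algorithm's success probability, and $1/(4d)$. The bound follows.

The skeleton does not depend on $g$. By Proposition 3.5 and the invariance of $Q$, the regression functions of $Q$ are valid oracle answers for every $P_g^{\rm lin}$. The distinguisher can compute both in polynomial time. ∎

### C.2 Proof of Theorem 4.3

We follow the Fourier method of Blum et al. (1994). Fix $|\psi|\le1$ and a $\kappa$ with $1\le|\kappa|\le\sqrt m/2$. Put $\chi_\sigma=e^{\mathrm i\Theta_\kappa\circ S_\sigma}$, and take inner products in $L^2(Q)$. By Lemma 3.3, at least $\sqrt m$ of the $W_{\kappa,i}$ are nonzero. For independent uniform $\sigma,\sigma'$,
$$\mathbb E\,|\langle\chi_\sigma,\chi_{\sigma'}\rangle|^2=\prod_i\frac{1+e^{-4\operatorname{Var}W_{\kappa,i}}}2\le(2/3)^{\sqrt m}.$$
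The left side is the squared Hilbert–Schmidt norm of the operator $\psi\mapsto\mathbb E_\sigma[\langle\psi,\chi_\sigma\rangle\chi_\sigma]$. Hence
$$\mathbb E_\sigma|\langle\psi,\chi_\sigma\rangle|^2\le(2/3)^{\sqrt m/2}.$$
Summing over $\kappa$ in (1), and using Lemma 3.3 for $|\kappa|>\sqrt m/2$, gives
$$\mathbb E_\sigma\big|\mathbb E_{P_\sigma}\psi-\mathbb E_Q\psi\big|\le(2/3)^{\sqrt m/4}+10^{-\sqrt m/2}.$$
The same bound applies to $\psi\circ J$, and to $\psi$ averaged over the shifts $2\pi m\xi$.

Let $Q^*$ be $Q$ in the linear case, and $Q$ with these shifts added in the mixed case. By Proposition 3.5, there is $c>0$ such that
$$\mathbb E_g\big|\mathbb E_{P_g^*}\psi-\mathbb E_{Q^*}\psi\big|\le e^{-3c\sqrt d}$$
for every query $\psi$.

Now run the algorithm with the answers $\mathbb E_{Q^*}\psi$. Its queries and output are independent of $g$, so this run has $\mathbb EA_{top}=1/2$. By Markov's inequality and a union bound, all the answers are valid for $P^*_g$ except with probability $e^{-c\sqrt d}$. An oracle that gives these answers whenever they are valid proves the theorem. ∎

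## D LIMITATIONS

Theorem 4.2 is conditional on LWE, and Theorem 4.3 covers only statistical queries. The hard graphs are dense, and we prove an inverse-polynomial margin for them rather than a constant one. They are faithful but not strongly faithful: the effect of $x_i^{(1)}$ on $x_j^{(3)}$ nearly cancels when $i\ne j$. The results limit worst-case guarantees, and they make no prediction about performance on sparse or randomly generated benchmarks.
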